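# Learning Rate Transfer under μP Can Require Doubly Exponential Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayou proved that in a linear multi-layer perceptron (MLP) under μP, the learning rate that is optimal after $t$ gradient steps converges as the width grows. We determine how wide the network must be before this convergence takes effect. For two trained layers and a large search interval $[0,\bar\eta]$, the worst-case width is $\bar\eta^{\Theta(2^t)}$. The upper bound holds for every normalized dataset, whatever its size, dimension and spectrum. The lower bound uses three training points. Their infinite-width loss has a unique, nondegenerate minimizer, at which the data are fitted exactly. Yet up to doubly exponential width, tuning selects a much smaller learning rate, and transferring it is essentially no better than not training. A proxy of width $n$ is therefore guaranteed to be reliable for only $\log_2\log n+O(1)$ steps.

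## 1 Introduction

The Maximal Update Parametrization (μP) [13, 14] allows one to tune the learning rate on a narrow network and reuse it on a wide one. Hayou [6] gave a proof of this property for linear MLPs trained by gradient descent (GD). After $t$ steps the loss is a polynomial in the learning rate, and its coefficients converge as the width $n$ grows. If the limiting polynomial has a unique minimizer, then the minimizer over any compact interval containing it converges too. The rate is $n^{-1/2}$ at $t=1$, and Wen et al. [12] extended this rate to every fixed $t$ under nondegeneracy assumptions.

These results do not say how the required width depends on $t$. The known answers for growing horizons are encouraging: in models with one trained layer, transfer survives for nearly $\sqrt n$ steps [10, 12]. One might hope that the theorem of [6] has a quantitative version with width polynomial in $t$, or at worst exponential.

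We show that it does not. With two trained layers, the logarithm of the worst-case width is of order $2^t$. Our example satisfies all the hypotheses of [6], and its limiting loss has positive curvature at the minimizer. The optimal learning rate, the optimal loss and the loss after transfer all stay a constant distance from their limits.

Section 2 defines the model and the transfer width. Section 3 gives the upper bound and Section 4 the matching lower bound. Complete proofs are in the appendices.

### 1.1 Related work

**Hyperparameter transfer.** Ghosh, Wu and Bietti [5] measure transfer by three gaps: between optimal losses, between optimal hyperparameters, and between the transferred and the optimal loss. Our lower bound applies to all three. Wen et al. [12] prove a central limit theorem at fixed horizon, and treat horizons $n^\gamma$ with $\gamma<1/2$ in sketched linear regression. Sakai and Imaizumi [10] prove fast transfer for $t=o(\sqrt n)$ in the model of [6] with one trained layer, under spectral assumptions and for stable learning rates. They also give an example in which transfer is not fast, although all three gaps vanish. Deep linear networks are studied by dynamical mean-field theory in [1, 7]. To our knowledge, no earlier work determines the worst-case dependence of the transfer width on $t$ for a network that learns features.

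**Linear networks and large steps.** The infinite-width limit of a linear network is itself a deterministic linear network [2, 13]. For one training point, GD on two layers reduces to a planar map, which was used to describe the catapult phase in [8]. Liang and Montúfar [9] showed that this dynamics folds three-to-one, has entropy at least $\log 3$, and reaches minimizers of arbitrarily large norm. Fractal dependence on the learning rate was observed in [11]. The three branches of Section 4 are those of this planar map. We add the growth rate along these branches, and data for which they determine the global optimum. Our upper bound uses the balancedness matrix of [4].

## 2 Setup and Definitions

We use the model of [6] with two trained layers,
$$f(x)=V^\top W_2W_1W_0x,\qquad W_0\in\mathbb R^{n\times d},\quad W_1,W_2\in\mathbb R^{n\times n},\quad V\in\mathbb R^n .$$
The initial entries are independent centered Gaussians, with variance $1/d$ in $W_0$, $1/n$ in $W_1$ and $W_2$, and $1/n^2$ in $V$. The matrices $W_1,W_2$ are trained by GD with constant learning rate $\eta$ on $\frac1{2m}\sum_{i=1}^m(f(x_i)-y_i)^2$. We write $\mathcal L_n^{(t)}(\eta)$ for the loss after $t$ steps and $\mathcal L^{(t)}_\infty(\eta)$ for its infinite-width limit.

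Let $X=(x_1,\dots,x_m)$ and $K=X^\top X/d$. A dataset is *normalized* if $\operatorname{Tr}K\le 2m$ and $\|y\|^2\le 2m$. In that case $\mathcal L_\infty^{(t)}(0)\le1$.

### 2.1 How Wide Is Wide Enough?

We ask only for a weak form of transfer, which makes a lower bound stronger.

**Definition 1 (Transfer width).** Let $n_\star(t,\bar\eta)$ be the least integer with the following property. For every $n\ge n_\star(t,\bar\eta)$ and every normalized dataset, with probability at least $1/2$, all minimizers $\eta_n$ of $\mathcal L_n^{(t)}$ on $[0,\bar\eta]$ satisfy
$$\mathcal L_\infty^{(t)}(\eta_n)\le\min_{[0,\bar\eta]}\mathcal L^{(t)}_\infty+\tfrac14 .$$

**Notation.** The letter $C$ denotes an absolute constant that may change between occurrences. Norms are Euclidean or operator norms, and $\|\cdot\|_F$ is the Frobenius norm. A subscript $s$ denotes time, and step $s$ leads from time $s$ to time $s+1$. When time is omitted, a prime marks the value after one step. A learning rate is *admissible* for a given network if its loss at time $t$ is at most $2$. We compare loss curves through
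$$\Xi_n=\sup_{\eta\in[0,\bar\eta]}\big|\min\{\mathcal L_n^{(t)}(\eta),2\}-\min\{\mathcal L_\infty^{(t)}(\eta),2\}\big| .$$

## 3 Learning Rate Transfer: A Width That Always Suffices

Set
$$U=\|V\|W_0X/\sqrt m,\qquad A=W_1,\qquad b=W_2^\top V/\|V\|,\qquad \bar y=y/\sqrt m .$$
The rescaled predictions are $z=U^\top A^\top b$. With $r=z-\bar y$ and $g=Ur$, the loss is $\frac12\|r\|^2$ and GD reads
$$A'=A-\eta\, bg^\top,\qquad b'=b-\eta Ag. \tag{1}$$
Put $\beta=\|b\|^2$, $M=U^\top A^\top AU$ and $S=U^\top U$. The state $\theta=(z,\beta,M,S)$ obeys a recursion that does not involve $n$:
$$\begin{aligned}
z'&=z-\eta Mr-\eta(\beta-\eta\langle r,z\rangle)Sr,\\
\beta'&=\beta-2\eta\langle r,z\rangle+\eta^2r^\top Mr,\\
M'&=M-\eta\big(z(Sr)^\top+(Sr)z^\top\big)+\eta^2\beta\,(Sr)(Sr)^\top .
\end{aligned}\tag{2}$$
The initial state converges to $\theta_0^\infty=(0,1,K/m,K/m)$ by Lemma 8. Hence $\mathcal L_\infty^{(t)}$ is the loss of the *limit network*, namely (1) in $\mathbb R^{d+1}$ with
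$$U=\begin{pmatrix}X/\sqrt{md}\\0\end{pmatrix},\qquad A_0=I,\qquad b_0=e_{d+1}.$$
Call a network *regular* if $\|U\|_F^2\le3$, $\|A_0\|\le3$, $\beta_0\le2$ and $\|\bar y\|^2\le2$. For normalized data the limit network is regular.

The update (1) is cubic, so the logarithm of the weight norm can triple at each step. The next lemma shows that along a run that ends with small loss, it can essentially only double. Define
$$\gamma=\max\{0,\lambda_{\max}(AA^\top-bb^\top)\},\qquad N=\gamma+\tfrac32\beta .$$
Since $\gamma\le\|A\|^2\le\gamma+\beta$, we have $\frac34(\|A\|^2+\beta)\le N\le\frac32(\|A\|^2+\beta)$.

**Lemma 1 (Growth of admissible runs).** In a regular network, the set of states with $\|r\|\ge18$ and $\eta\|r\|^2\ge16N$ is forward invariant. Consequently, if $\eta$ is admissible, then
$$\eta\|r_s\|^2\le324\,\eta+16N_s\qquad(s\le t).\tag{3}$$
If moreover $\bar\eta\ge\max\{\eta,1\}$, then $R_s=\bar\eta N_s+\bar\eta^2$ satisfies
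$$R_s\le(CR_j)^{2^{s-j}}\qquad(j\le s\le t).\tag{4}$$

**Theorem 1 (Upper bound).** For every normalized dataset and all $n,t,\bar\eta\ge1$,
$$\mathbb E\,\Xi_n\le (C\bar\eta)^{10\cdot2^t}\,n^{-1/2}.$$
If $\Xi_n<1/2$, every minimizer $\eta_n$ of $\mathcal L_n^{(t)}$ on $[0,\bar\eta]$ satisfies $\mathcal L^{(t)}_\infty(\eta_n)\le\min_{[0,\bar\eta]}\mathcal L^{(t)}_\infty+2\Xi_n$.

Both statements are proved in Appendix A. They assume neither stability nor uniqueness of the minimizer.

## 4 Failure of Transfer below Doubly Exponential Width

### 4.1 A three-point dataset

**Intuitive analysis.** Take the limit network with one training point, $K=1$, and a small label $Y$. Let $a=AU$, and put $u=\eta r$, $w^2=\eta(\|a\|^2+\|b\|^2)$ and $v=\eta Y$. Then
$$u'=u(1-w^2+u^2+vu),\qquad w'^2=w^2(1+u^2)-4u(u+v).$$
When $w$ is large, the run diverges unless the cubic in $u$ nearly vanishes. This leaves three options at each step. If $u\approx0$, then $w'\approx w$, and we call the step a *hold*. If $u\approx\pm w$, then $w'\approx w^2$, and we call it a *jump*. A carefully chosen learning rate jumps at every step after the first and still ends at $u=0$. It fits the point with doubly exponentially large weights.

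Now add a second point with a tiny input and a label of order one. At infinite width, only the fastest-growing runs can fit it, so they contain the global optimum. Finally add a third point with a tiny input and label zero. The limit network never sees it. At finite width, the large weights amplify an initial overlap of order $n^{-1/2}$, and the third point penalizes the fastest runs. The finite-width optimum then moves to a slower family of runs, at a much smaller learning rate.

**Results.** For a large number $H$, let
$$D=H^{2^{t-2}},\qquad Y=(2H^3)^{-1/2},\qquad\delta=D^{-0.53},\qquad\epsilon\in[D^{-0.63},D^{-0.62}].$$
The dataset has $m=d=3$:
$$x_1=3e_1,\qquad x_2=3\epsilon e_2,\qquad x_3=3\delta e_3,\qquad y=\sqrt3\,(Y,1,0).\tag{5}$$
It is normalized, it satisfies $Ky\ne0$, and the untrained limit network has loss $(1+Y^2)/2$.

**Theorem 2 (Lower bound).** There are absolute constants $H_0,t_0$ such that for all $H\ge H_0$ and $t\ge t_0$, some choice of $\epsilon$ in (5) has the following properties.

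1. The loss $\mathcal L_\infty^{(t)}$ has a unique minimizer $\eta_\infty$ on $[0,\infty)$. There it vanishes and has positive second derivative. Moreover $\eta_\infty\in[0.99H,1.01H]$, and $\mathcal L_\infty^{(t)}\ge0.49$ outside this interval.
2. For every width $H^4\le n\le H^{2^t/400}$, with probability at least $0.99$, every minimizer $\eta_n$ of $\mathcal L_n^{(t)}$ on $[0,2H]$ satisfies
$$\eta_n\le H^{3/5},\qquad\mathcal L_n^{(t)}(\eta_n)\ge0.49,\qquad\mathcal L_\infty^{(t)}(\eta_n)\ge0.49 .$$

The proof is in Appendix B. By part 1, Theorem 3 of [6] applies, so $\eta_n\to\eta_\infty$ as $n\to\infty$. By part 2, tuning returns a wrong answer over a doubly exponential range of widths before this happens. Taking $H=\bar\eta/2$, and applying Markov's inequality to Theorem 1, gives the transfer width.

**Corollary 1.** For all sufficiently large $\bar\eta$ and $t$,
$$(\bar\eta/2)^{2^t/400}\le n_\star(t,\bar\eta)\le(C\bar\eta)^{20\cdot2^t}.$$
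For fixed large $\bar\eta$, the largest $t$ with $n_\star(t,\bar\eta)\le n$ is $\log_2\log n+O(1)$.

### 4.2 A single training point

The dataset (5) depends on $t$ and is very ill-conditioned. We use this to locate the global optimum. The slow convergence of the loss curve needs neither property.

**Theorem 3 (One fixed training point).** Let $m=d=1$, $(x_1,y_1)=(1,Y)$ and $\bar\eta=2H$. If $H\ge H_0$, $t\ge t_0$ and $H^4\le n\le H^{2^t/4}$, then $\Xi_n\ge1$ with probability at least $0.99$.

Thus the doubly exponential factor in Theorem 1 is needed even for a one-point dataset that does not depend on $t$.

## 5 Discussion and Limitations

The convergence theorem of [6] allows any dataset with a unique limiting minimizer and any compact search interval containing that minimizer. In this generality, a width guarantee that is uniform over the data must be doubly exponential in $t$, and for two trained layers such a width suffices. Polynomial guarantees like those of [10] cannot extend to deeper networks without restrictions on the data or the search interval.

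Our result concerns the worst case. The optimal runs in Theorem 2 lie far above the stability threshold and pass through very large losses, and a practical grid search would miss them. The result therefore does not conflict with the empirical success of μP. It suggests that long-horizon definitions of the optimal learning rate should include a stability requirement. We treat only two trained layers and have not optimized constants. The transfer width at greater depth remains open.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

The case $\eta=0$ is trivial. Let $G=\eta^2\|g\|^2$. By (1), one step changes $AA^\top-bb^\top$ by $G\,bb^\top-\eta^2Agg^\top A^\top$, so $\gamma'\le\gamma+G\beta$. By (2), $\beta'\le\beta-2\eta\langle r,z\rangle+G(\gamma+\beta)$. Therefore
$$N'\le(1+\tfrac53G)N-3\eta\langle r,z\rangle.\tag{6}$$
Also by (2),
$$\langle r',r\rangle=\|r\|^2-\eta\|Ag\|^2-\eta\beta\|g\|^2+G\langle r,z\rangle\ \ge\ \|r\|^2+G\Big(\langle r,z\rangle-\frac{4N}{3\eta}\Big).$$

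Suppose $\|r\|\ge18$ and $\eta\|r\|^2\ge16N$. Then $\langle r,z\rangle\ge\|r\|^2-\sqrt2\|r\|\ge\frac{11}{12}\|r\|^2$, and so $\|r'\|\ge(1+\frac56G)\|r\|$. Thus $\|r\|^2$ is multiplied by at least $1+\frac53G$, while $N$ is multiplied by at most this factor. This proves invariance. An admissible run has $\|r_t\|\le2$, so it never enters the invariant set, which gives (3).

By (3), $G\le3\eta^2\|r_s\|^2\le CR_s$. We always have $\langle r,z\rangle\ge-\|\bar y\|^2/4\ge-1/2$. Now (6) gives $R_{s+1}\le CR_s^2$, and (4) follows by iteration. ∎

### A.2 Proof of Theorem 1

Give $\theta$ the Euclidean norm, using Frobenius norms for $M$ and $S$. Let $\mathcal E=\|\theta_0-\theta_0^\infty\|$, and assume that the width-$n$ network is regular.

If $\eta\le\bar\eta$ is admissible for neither network, the truncated losses agree. Otherwise let $\theta_s$ be the run of a network for which it is admissible. By (4),
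$$\|\theta_s\|\le C(1+N_s)\le(C\bar\eta)^{2^{s+1}}.$$
The map (2) consists of matrix products and inner products of total degree at most five. Its Lipschitz constant on the unit ball around $\theta_s$ is therefore at most
$$C\bar\eta^2(2+\|\theta_s\|)^4\le(C\bar\eta)^{10\cdot2^s},$$
independently of $m$ and $d$. The product of these bounds over $s<t$ is at most $\Lambda=(C\bar\eta)^{10\cdot2^t}$.

If $\Lambda\mathcal E\le1$, induction shows that the two runs stay within distance $\Lambda\mathcal E$, so their final losses differ by at most $3\Lambda\mathcal E$. If $\Lambda\mathcal E>1$, this bound is trivial for the truncated losses. Hence $\Xi_n\le3\Lambda\mathcal E$ whenever the network is regular, and $\Xi_n\le2$ always. Lemma 8 gives the bound on $\mathbb E\,\Xi_n$.

Finally, $\eta_n$ also minimizes the truncated width-$n$ loss, so
$$\min\{\mathcal L^{(t)}_\infty(\eta_n),2\}\le\min_{[0,\bar\eta]}\mathcal L^{(t)}_\infty+2\Xi_n .$$
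If $\Xi_n<1/2$, the right side is below $2$, and the truncation can be removed. ∎

## B Proofs for Section 4

Throughout, $H$ and $t$ are large. The symbol $o(1)$ denotes a quantity that tends to zero as $\min\{H,t\}\to\infty$, uniformly in $n$, $\epsilon$, $\eta$ and time. In particular $H^{O(1)}$, $t$ and $C^{2^t}$ are all $D^{o(1)}$. We set
$$\tau=D^{-0.02},\qquad J=[H^{0.05},\,10/Y].$$

### B.1 Reduction to a planar recursion

Write the columns of $U$ as $U_1=\xi_1$, $U_2=\epsilon\xi_2$ and $U_3=\delta\xi_3$. Define
$$\hat\xi=\xi_1/\|\xi_1\|,\qquad\Pi=I-\hat\xi\hat\xi^\top,\qquad a=A\hat\xi,\qquad B=A\Pi,\qquad q_i=B_0\xi_i\quad(i=2,3).$$
Sections B.1 and B.2 apply to any regular network such that
$$\|\xi_i\|,\ \|a_0\|,\ \|b_0\|=1+o(1),\qquad\langle a_0,b_0\rangle=o(Y).\tag{7}$$
This includes the limit network, in which $a_0,b_0,q_2,q_3$ are orthonormal.

Let $k=U^\top\hat\xi$, so that $k_1=1+o(1)$, $|k_2|\le2\epsilon$ and $|k_3|\le2\delta$. For $\eta\in J$ put
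$$\hat\eta=\eta\|k\|^2,\qquad v=\eta\langle k,\bar y\rangle,\qquad u=\eta\langle k,r\rangle,\qquad w=\sqrt{\hat\eta(\|a\|^2+\|b\|^2)} .$$
Then $v=(1+o(1))\eta Y\le11$. With $h=\Pi g=\Pi(r_2U_2+r_3U_3)$ and $\zeta=\eta Bh$, equation (1) becomes
$$a'=a-ub,\qquad b'=b-ua-\zeta,\qquad B'=B-\eta\,bh^\top.\tag{8}$$
Here $r_i$ and $z_i$ denote coordinates, and we write $r_{s,i}$, $z_{s,i}$ when time matters. Since $BU_1=0$,
$$z_i=k_i\langle a,b\rangle+\langle BU_i,b\rangle,\qquad u=\hat\eta\langle a,b\rangle-v+\omega,\qquad\omega:=\eta\sum_{i=2,3}k_i\langle BU_i,b\rangle.\tag{9}$$
Expanding $\langle a',b'\rangle$ and $\|a'\|^2+\|b'\|^2$ gives the exact identities
$$\begin{aligned}
u'&=u(1-w^2+u^2+vu)+E^u,&E^u&=\omega'-(1+u^2)\omega-\hat\eta\langle a',\zeta\rangle,\\
w'^2&=w^2(1+u^2)-4u(u+v)+E^w,&E^w&=4u\omega-\hat\eta\langle2b'+\zeta,\zeta\rangle .
\end{aligned}\tag{10}$$

**Lemma 2 (Small feedback).** Let $\eta\in J$ and $s\le t-1$. Suppose that $w_j,|u_j|\le D^{0.505}$ for all $j\le s$. Then for all $j\le s$,
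$$|z_{j,2}|,|z_{j,3}|\le1,\quad\|\zeta_j\|\le C\eta\delta,\quad\|B_{j+1}-B_0\|\le\tau,\quad|E^u_j|+|E^w_j|\le\tau(1+|u_j|).$$

*Proof.* We use induction on $j$, so that $\|B_j\|\le4$. We have $\|a_j\|,\|b_j\|\le D^{0.505}$ and $|\omega_j|\le C\eta\delta^2\|b_j\|$. By (9), $|\langle a_j,b_j\rangle|\le CD^{0.505}$, and then $|z_{j,i}|\le C\delta D^{0.505}\le1$ for $i=2,3$. Thus $\|h_j\|\le C\delta$ and $\|\zeta_j\|\le C\eta\delta$. Summing the increments of $B$ gives
$$\|B_{j+1}-B_0\|\le Ct\eta\delta D^{0.505}\le\tau .$$
Finally, $\|a_{j+1}\|,\|b_{j+1}\|\le C(1+|u_j|)D^{0.505}$. Every term of $E_j^u$ and $E_j^w$ is therefore at most
$$C\eta^2(\delta D^{0.505}+\delta^2D^{1.01})(1+|u_j|)\le D^{-0.025+o(1)}(1+|u_j|).\qquad∎$$

Call step $s$ *trapped* if $|u_s|\le2w_s$ and $|u_{s+1}|\le2w_{s+1}$. A trapped step is a *hold* if $|u_s|\le1$. Otherwise it is a *jump*, with sign $\sigma_s=\operatorname{sign}u_s$. Write $\psi_s=u_s/w_s$.

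**Lemma 3 (One step).** Suppose that Lemma 2 applies to a step and that $w^2\ge\eta$.

1. We have $w'=w\sqrt{1+u^2}\,(1+O(w^{-2}))$.
2. At a hold, $|u|\le C/w$ and $w'=(1+o(1))w$. At a jump, $|u|=w+O(1)$ and $w'=w^2(1+O(1/w))$.
3. If $|\psi|\ge1/2$, then $\psi'=\operatorname{sign}(u)\,w\,\big((1+o(1))\psi^2-1\big)$.

*Proof.* Parts 1 and 3 follow directly from (10). At a trapped step, part 1 gives $|u'|\le3w(1+|u|)$, so
$$|u|\,|1-w^2+u^2+vu|\le4w(1+|u|).$$
If $|u|\le1$, the second factor is at least $w^2/2$, and so $|u|\le16/w$. If $1<|u|\le2w$, then $|u^2-w^2|\le Cw$. Part 1 gives the values of $w'$. ∎

By (7), $u_0=-(1+o(1))\eta Y$ and $w_0^2=(2+o(1))\eta$. Hence (10) gives
$$\begin{aligned}
\psi_1&=(1+o(1))(\eta/H)^{3/2}&&\text{if }u_0=o(1),\\
\psi_2&=-(2+o(1))\,\eta^{5/2}H^{-3/2}&&\text{if }u_0,u_1=o(1).
\end{aligned}\tag{11}$$
Since $u_0$ is bounded, step 0 cannot be a jump. If it is trapped, then $|u_0|\le C/w_0$, so $\eta\le CH$.

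Suppose now that steps $0,\dots,s-1$ are trapped, where $1\le s\le t$, and that they consist of $j$ jumps and at most four holds. Then
$$w_s=\big((1+o(1))\sqrt{2\eta}\big)^{2^j}\le(CH)^{2^{s-2}}.\tag{12}$$
This follows by induction from Lemma 3. The bound is at most $D^{1/2+o(1)}$ up to time $t-1$, so Lemma 2 applies throughout the induction.

### B.2 Admissible learning rates

We single out three types of runs with $\eta\in J$ in which all $t$ steps are trapped. The last two columns follow from (11) and (12).

| Type | Holds | $\eta$ | $w_t$ |
|---|---|---|---|
| I | step 0 only | $(1+o(1))H$ | $D^{1+o(1)}$ |
| II | step 0 and one step $s\ge2$ | $(1+o(1))H$ | $D^{1/2+o(1)}$ |
| III | steps 0 and 1 only | $(2^{-2/5}+o(1))H^{3/5}$ | $D^{0.3+o(1)}$ |

A run with $\eta\le10/Y$ has *type IV* if $N_s\le D^{0.51}$ for all $s\le t$.

**Lemma 4 (Classification).** If $\eta\in J$ is admissible, then all steps up to and including the fourth hold are trapped, and all $t$ steps are trapped if there is no fourth hold. Every admissible $\eta\le10/Y$ has type I, II, III or IV.

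*Proof.* Let $\eta\in J$ be admissible. Whenever $\|B_s\|\le4$, we have $N_s\le C(1+w_s^2/\eta)$, and (3) gives
$$|u_s|\le C(\eta+w_s).\tag{13}$$

We first make an observation. Let $s\le t-1$. Suppose that Lemma 2 applies before time $s$, and that $\eta\le w_s^2\le D^{1+o(1)}$. By (13), Lemma 2 also applies at time $s$, so (13) holds at time $s+1$. If $|u_s|>2w_s$, Lemma 3 gives $w_{s+1}\ge w_s^2\ge\eta$ and $|u_{s+1}|\ge2w_sw_{s+1}$. This contradicts (13). Hence $|u_s|\le2w_s$.

Now suppose that the steps before $s$ are trapped and include at most three holds. By (12), or directly if $s=0$, the observation applies at time $s$. Thus $(1-o(1))w_s\le w_{s+1}\le3w_s^2$. If $s+1<t$, the observation applies at time $s+1$ as well. If $s+1=t$, then $|u_t|\le4\eta\le w_t$, because at least two jumps have occurred. In both cases step $s$ is trapped. This proves the first claim.

A run with one or two holds has type I, II or III. With three holds, (12) gives $N_s\le D^{1/2+o(1)}$ for all $s\le t$. If step $s$ is the fourth hold, then $w_{s+1}^2\le(CH)^{2^{s-3}}$. With $\bar\eta=\eta$ this gives $R_{s+1}\le(CH)^{2^{s-2}}$, and (4) bounds all later values of $N$ by $(CH)^{2^{t-3}}=D^{1/2+o(1)}$. The earlier values obey the same bound by (12).

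Finally, if $\eta\le H^{0.05}$, then (4) with $\bar\eta=H^{0.05}$ gives $N_s\le D^{0.4+o(1)}$. ∎

**Lemma 5 (Existence).** Let $\ell\in\{1,2\}$, and prescribe signs $\sigma_{\ell+1},\dots,\sigma_{t-1}$. There is a learning rate with these jump signs and $u_t=0$, of type I if $\ell=1$ and of type III if $\ell=2$.

*Proof.* Start from $[H/4,2H]$ if $\ell=1$, and from $[H^{3/5}/4,2H^{3/5}]$ if $\ell=2$. On this interval $u_j=o(1)$ for $j<\ell$. By (11), it contains a compact interval $I_\ell$ that $|\psi_\ell|$ maps onto $[1/2,2]$.

Suppose that $s\le t-1$, that $|\psi_s|$ maps $I_s$ onto $[1/2,2]$, and that $1/2\le|\psi_j|\le2$ on $I_s$ for $\ell\le j\le s$. Inductively $w_j^2/3\le w_{j+1}\le3w_j^2$ and $w_j\le(CH)^{2^{j-2}}$ for these $j$, so Lemmas 2 and 3 apply. The sign of $u_s$ is constant on $I_s$. By Lemma 3(3), the continuous function $\psi_{s+1}$ takes values above $2$ and below $-2$ there.

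If $s+1<t$, choose a subinterval $I_{s+1}$ that $\psi_{s+1}$ maps onto $\sigma_{s+1}[1/2,2]$. If $s+1=t$, choose a zero of $\psi_t$. ∎

We record two formulas for later use. First, $\|B_t-B_0\|\le\tau$ for all four types. For types I–III this is Lemma 2. For type IV we have $|z_{s,i}|\le C\delta N_s\le1$ for $i=2,3$, so $\|h_s\|\le C\delta$, and we sum the increments of $B$ as before. Moreover, (9) gives $\langle a_t,b_t\rangle=O(1)$ if the run is admissible, or if it has type III and $u_t=0$. In these cases
$$z_{t,2}=\epsilon\big(\langle q_2,b_t\rangle+O(1+\tau\|b_t\|)\big),\qquad z_{t,3}=\delta\big(\langle q_3,b_t\rangle+O(1+\tau\|b_t\|)\big).\tag{14}$$

Second, (8) gives $b'\pm a'=(1\mp u)(b\pm a)-\zeta$. Let $P_s^\pm=\prod_{j<s}(1\mp u_j)$. For types I–III, Lemma 3(2) shows that $|P_s^\pm|\ge1/2$ for all $s\le t$. Hence
$$b_s\pm a_s=P_s^\pm\Big(b_0\pm a_0+O\big(t\max_{j<s}\|\zeta_j\|\big)\Big),\qquad\frac{P_s^+}{P_s^-}=(-1)^{j(s)}\big(1+O(1/w_0)\big),\tag{15}$$
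where $j(s)$ counts the jumps before time $s$. In particular $|P_s^\pm|$ and $\|b_s\|$ are both of order $w_s/\sqrt\eta$. The sign of $P_s^-$ is the product of the signs of those jumps.

### B.3 Proof of Theorem 2, part 1

In the limit network, $\hat\eta=\eta$, $v=\eta Y$, $\omega=0$ and $u=\eta r_1$. The vector $b$ stays orthogonal to $Ae_3=e_3$, so $z_3=0$ at all times. Put $c_s=A_se_2$ and $\rho_s=r_{s,2}=\epsilon\langle c_s,b_s\rangle-1$. Then
$$\zeta_s=\eta\epsilon\rho_sc_s,\qquad c_{s+1}=c_s-\eta\epsilon\rho_sb_s.\tag{16}$$
Whenever Lemma 2 applies, $|\rho_s|\le2$ and $\|c_s\|\le2$.

**Lemma 6 (The second prediction).** For a type I run of the limit network,
$$z_{t,2}=\tfrac12\,\sigma_{t-2}\sigma_{t-1}\,\epsilon^2\,w_{t-2}^5\,\big(1+O(D^{-0.18})\big),\qquad w_{t-2}^5=D^{5/4+o(1)}.$$

*Proof.* By (12), $w_{t-j}=D^{2^{-j}+o(1)}$ for $0\le j\le4$. By (16),
$$\epsilon^{-2}z_{t,2}=\epsilon^{-1}\langle c_0,b_t\rangle-\eta\sum_{s<t}\rho_s\langle b_s,b_t\rangle .$$
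Since $a_0,b_0,c_0$ are orthonormal and $\|\zeta_s\|\le4\eta\epsilon$, formula (15) bounds the first term by $D^{1+o(1)}$. Applied to $\langle b_s+a_s,b_s-a_s\rangle$, it also gives
$$\eta\|b_s\|^2=\tfrac12w_s^2\big(1+O(t\eta\epsilon)\big).$$

We have $|\langle a_s,b_s\rangle|=|u_s+v|/\eta\le w_s$, so (8) gives $\langle b_s,b_{s+1}\rangle=O(w_s^2)$. The summand $s=t-1$ is therefore at most $D^{1+o(1)}$ in absolute value. Applying (8) twice,
$$b_t=u_{t-1}u_{t-2}\,b_{t-2}+O(D^{3/4+o(1)}).$$
It follows that
$$\epsilon^{-2}z_{t,2}=-\eta\,u_{t-1}u_{t-2}\sum_{s\le t-2}\rho_s\langle b_s,b_{t-2}\rangle+O(D^{1+o(1)}).$$
The inner product is $O(D^{1/4+o(1)})$ for $s=t-3$. For $s\le t-4$ it is $O(D^{5/16+o(1)})$, by Cauchy–Schwarz. For $s=t-2$ it equals $\|b_{t-2}\|^2=D^{1/2+o(1)}$, and $\rho_{t-2}=-1+O(\epsilon w_{t-2})$. Finally,
$$u_{t-1}u_{t-2}=\sigma_{t-1}\sigma_{t-2}\,w_{t-2}^3\big(1+O(1/w_{t-2})\big).$$
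All relative errors are at most $D^{-3/16+o(1)}$. ∎

**Lemma 7 (Comparing two runs).** Let $\eta\ne\tilde\eta$ lie in $J$, and let $2\le p\le t$. Suppose that in both runs of the limit network, step 0 is a hold and steps $1,\dots,p-1$ are jumps, with the same signs in the two runs. Write $\Delta$ for the value at $\tilde\eta$ minus the value at $\eta$. Then
$$\frac{\Delta u_p}{\Delta\eta}\ge\frac{w_{p-1}^2}{\sqrt H},\qquad|\Delta w_p|\ge\frac{|\Delta u_p|}{6w_{p-1}},\qquad\tilde w_p=(1+o(1))w_p .$$

*Proof.* *Step 1: differences of the error terms.* For a suitable constant $C$, the number $\bar w_s=(CH)^{2^{s-2}}$ bounds $1+|u_s|$, $\|a_s\|$ and $\|b_s\|$ in both runs, for $s\le p$. It satisfies $\bar w_{s+1}=\bar w_s^2$. For $s<p$ we also have $\bar w_s\le D^{o(1)}w_s$ and $\epsilon\bar w_s\le D^{-0.11}$. Set
$$\mu_s=\max\{|\Delta\eta|,|\Delta u_0|,\dots,|\Delta u_s|\},\qquad\phi_s=\frac{\|\Delta a_s\|+\|\Delta b_s\|}{\bar w_s}+\|\Delta c_s\| .$$
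For $s<p$ we have $|\Delta\rho_s|\le C\epsilon\bar w_s\phi_s\le\phi_s$. Equations (8) and (16) then give
$$\begin{aligned}
\|\Delta\zeta_s\|&\le CH\epsilon(\phi_s+\mu_s),\\
\|\Delta c_{s+1}\|&\le\|\Delta c_s\|+CH\epsilon\bar w_s(\phi_s+\mu_s),\\
\|\Delta a_{s+1}\|+\|\Delta b_{s+1}\|&\le\bar w_s^2\phi_s+2\bar w_s\mu_s+\|\Delta\zeta_s\| .
\end{aligned}$$
Thus $\phi_{s+1}\le C(\phi_s+\mu_s)$. As $\phi_0=0$, both $\phi_s$ and $\phi_{s+1}$ are at most $C^t\mu_s$. Substituting in (10),
$$|\Delta E_s^u|+|\Delta E_s^w|\le C^tH^2\epsilon\bar w_s^2\mu_s\le D^{-0.1}w_s\mu_s.\tag{17}$$

*Step 2: an invariant cone.* We show by induction that
$$|\Delta w_s|\le\tfrac13|\Delta u_s|,\qquad\mu_s\le\sqrt H\,|\Delta u_s|\qquad(1\le s\le p).\tag{18}$$
Both learning rates are $(1+o(1))H$, and we have exactly
$$u_0=-\eta Y,\qquad u_1=\eta(2\eta-1)Y,\qquad w_1^2=\eta(2+2\eta^2Y^2+\eta^2\epsilon^2).$$
Hence $\Delta u_1/\Delta\eta=(2\sqrt2+o(1))H^{-1/2}$ and $\Delta w_1/\Delta u_1=\frac14+o(1)$. This proves (18) for $s=1$.

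Assume (18) at some $s<p$. Both runs satisfy $u_s=\sigma_sw_s+O(1)$, so (18) forces $\Delta u_s,\Delta w_s=O(1)$. Also $|\Delta v|\le|\Delta u_s|/H$. The mean value theorem applied to (10), together with (17), gives
$$\begin{aligned}
\Delta u_{s+1}&=2w_s^2\big(\Delta u_s-\sigma_s\Delta w_s+o(1)\Delta u_s\big),\\
\Delta(w_{s+1}^2)&=2w_s^3\big(\sigma_s\Delta u_s+\Delta w_s+o(1)\Delta u_s\big).
\end{aligned}$$
Both $w_{s+1}$ and $\tilde w_{s+1}$ equal $(1+o(1))w_s^2$. Therefore
$$w_s^2\le\frac{\Delta u_{s+1}}{\Delta u_s}\le3w_s^2,\qquad\frac{w_s}2\le\frac{|\Delta w_{s+1}|}{|\Delta u_s|}\le2w_s .$$
These inequalities give (18) at time $s+1$, and they imply the lemma. ∎

**Choice of $\epsilon$.** By Lemmas 5 and 7, each $\epsilon\in[D^{-0.63},D^{-0.62}]$ has exactly one type I learning rate $\eta_+(\epsilon)$ with all signs positive and $u_t=0$. The graph of $\eta_+$ is described by the closed conditions
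$$\eta\in[H/2,2H],\qquad w_s/2\le u_s\le2w_s\quad(1\le s<t),\qquad u_t=0 .$$
Hence $\eta_+$ is continuous. By Lemma 6, the prediction $z_{t,2}$ at $\eta_+(\epsilon)$ is $D^{-0.01+o(1)}$ at the smallest $\epsilon$ and $D^{0.01+o(1)}$ at the largest. Fix an $\epsilon$ at which it equals $1$, and put $\eta_\infty=\eta_+(\epsilon)$. Then
$$\mathcal L_\infty^{(t)}(\eta_\infty)=0,\qquad\eta_\infty=(1+o(1))H,\qquad\epsilon=D^{-5/8+o(1)}.$$

**Other learning rates.** Suppose $\eta\ge10/Y$. After one step, $\|r\|\ge(2\eta-1)Y\ge19$, and (6) gives $N\le C(1+\eta^2Y^2)\le C\|r\|^2$. The run is then in the invariant set of Lemma 1, so it is not admissible.

An admissible run of type II, III or IV has $\|b_t\|\le D^{1/2+o(1)}$, so $z_{t,2}=o(1)$ by (14). By Lemma 4, the loss is therefore at least $\frac12-o(1)$ unless the run has type I. In particular this bound holds outside $[0.99H,1.01H]$.

**Uniqueness.** Let $\tilde\eta\ne\eta_\infty$ be another zero of the loss. It has type I, $\tilde u_t=0$ and $\tilde z_{t,2}=1$. By Lemma 6,
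$$\tilde\sigma_{t-2}=\tilde\sigma_{t-1},\qquad|\Delta\log w_{t-2}|\le CD^{-0.18}.\tag{19}$$
Some sign of $\tilde\eta$ is negative, since the all-positive solution is unique. By (19), the first negative sign occurs at a step $p$ with $2\le p\le t-2$. Then $|\Delta u_p|\ge w_p$, and Lemma 7 gives $|\Delta\log w_p|\ge1/(7w_{p-1})$. Both runs satisfy $\log w_{s+1}=2\log w_s+O(1/w_p)$ for $s\ge p$. Hence
$$|\Delta\log w_{t-2}|\ge2^{t-2-p}\Big(\frac1{7w_{p-1}}-\frac C{w_p}\Big)\ge\frac1{8w_{t-3}}=D^{-1/8+o(1)} .$$
This contradicts (19).

**Nondegeneracy.** The inequalities that define type I are strict at $\eta_\infty$, so nearby learning rates have the same type and signs. Lemma 7 with $p=t$ gives $\partial_\eta u_t>0$ at $\eta_\infty$. Since the residual vanishes there, the second derivative of the loss is $\|\partial_\eta r_t\|^2>0$. ∎

### B.4 Proof of Theorem 2, part 2

Let $H^4\le n\le D^{0.01}$. By Lemma 9, with probability $1-o(1)$ the network is regular and satisfies (7) and
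$$H^{-0.01}\le\sqrt n\,|\langle q_i,\nu\rangle|\le H^{0.01}\qquad\text{for }i\in\{2,3\},\ \nu\in\{a_0,b_0\}.\tag{20}$$
We work on this event. For a run of type I, II or III, formula (15) gives
$$b_t=P_t^-\big(\nu+O(H^{-0.3})\,a_0+O(H^{-0.3})\,b_0+O(\tau)\big),$$
where $\nu=b_0$ if the number of jumps is even and $\nu=-a_0$ if it is odd. Both $\tau$ and $1/|P_t^-|$ are $o(H^{-0.01}n^{-1/2})$. So whenever (14) applies to such a run,
$$z_{t,2}=(1+o(1))\,\epsilon P_t^-\langle q_2,\nu\rangle,\qquad z_{t,3}=(1+o(1))\,\delta P_t^-\langle q_3,\nu\rangle.\tag{21}$$
In particular,
$$|z_{t,2}|=D^{-0.625+o(1)}w_t/\sqrt n,\qquad|z_{t,3}|=D^{-0.53+o(1)}w_t/\sqrt n .$$

We now compare admissible runs, using
$$2\mathcal L_n^{(t)}=r_{t,1}^2+(1-z_{t,2})^2+z_{t,3}^2\ \ge\ 1-2|z_{t,2}|+z_{t,3}^2 .$$

- *Types I and II.* Here $w_t\ge D^{1/2-o(1)}$, so $z_{t,3}^2/|z_{t,2}|\ge D^{0.06-o(1)}$. Hence $2\mathcal L_n^{(t)}\ge1$.
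- *Type III.* Here $|z_{t,2}|\le D^{-0.325+o(1)}$, so $2\mathcal L_n^{(t)}\ge1-o(1)$.
- *Type IV.* Here $\|b_t\|\le D^{0.255}$, so (14) gives $2\mathcal L_n^{(t)}\ge1-D^{-0.37+o(1)}$.

By Lemma 5 there is a type III run with $u_t=0$ and either sign of $P_t^-$. Choose the sign so that $z_{t,2}>0$ in (21). For this run,
$$D^{-0.33-o(1)}\le z_{t,2}=o(1),\qquad z_{t,3}^2\le D^{-0.46+o(1)} .$$
Also $\langle k,r_t\rangle=0$, which gives $r_{t,1}=O(\delta)$. Its loss therefore satisfies
$$2\mathcal L_n^{(t)}\le1-D^{-0.33-o(1)}.$$
This is smaller than the loss of every admissible run of type I, II or IV.

By Lemma 4, every minimizer $\eta_n$ on $[0,2H]$ has type III. Hence $\eta_n\le H^{3/5}$ and $\mathcal L_n^{(t)}(\eta_n)\ge\frac12-o(1)$. Part 1 gives $\mathcal L_\infty^{(t)}(\eta_n)\ge0.49$. ∎

### B.5 Proof of Theorem 3

Lemmas 2–5 and 7 hold for the one-point dataset, with the same proofs after deleting coordinates 2 and 3. In this case $\zeta=\omega=0$, and (10) has no error terms.

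Let $\eta_+$ be the type I learning rate of the limit network with all signs positive and $u_t=0$. Suppose that $\tilde\eta\in(\eta_+,2H]$ is admissible for the limit network. By Lemma 4 and (11), its step 0 is a hold and its step 1 is a positive jump.

If its steps $1,\dots,p-1$ are positive jumps and $p<t$, then step $p$ is trapped by Lemma 4, and $\tilde u_p>u_p>1$ by Lemma 7. So step $p$ is a positive jump too. Lemma 7 with $p=t$ now gives
$$4H\ge\tilde u_t\ge D^{0.9}(\tilde\eta-\eta_+).$$
With $\lambda=D^{-0.8}$, we conclude that
$$\mathcal L^{(t)}_\infty(\eta_+)=0,\qquad\mathcal L_\infty^{(t)}>2\ \text{ on }[e^\lambda\eta_+,2H].\tag{22}$$

At width $n$, the vectors $V,W_0,a_0,b_0$ are independent Gaussians, and $k=\|V\|\|W_0\|$. The loss is $u_t^2/(2\eta^2k^2)$, and the recursion (10) starts from
$$(u_0,w_0^2,v)=\eta k\,\big(k\langle a_0,b_0\rangle-Y,\ \ k\|a_0\|^2+k\|b_0\|^2,\ \ Y\big).$$
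Replacing $(V,a_0,b_0)$ by $(e^\lambda V,e^{-\lambda/2}a_0,e^{-\lambda/2}b_0)$ therefore replaces the loss curve by $\eta\mapsto\mathcal L_n^{(t)}(e^\lambda\eta)$. By Pinsker's inequality, this changes the law by $O(\lambda\sqrt n)$ in total variation. Since $n\le D$, this is $o(1)$.

With probability $1-o(1)$, no $\eta\in[2H,3H]$ is admissible, by Lemma 9, Lemma 4 and (11). Hence the nested events
$$\Big\{\min_{[e^\lambda\eta_+,\,2H]}\mathcal L_n^{(t)}\le1\Big\}\subset\Big\{\min_{[\eta_+,\,2H]}\mathcal L_n^{(t)}\le1\Big\}$$
have probabilities that differ by $o(1)$. So with probability $1-o(1)$, either $\mathcal L_n^{(t)}(\eta_+)>1$, or $\mathcal L_n^{(t)}\le1$ somewhere on $[e^\lambda\eta_+,2H]$. In both cases (22) gives $\Xi_n\ge1$. ∎

## C Technical Lemmas

**Lemma 8 (Initial state).** For every normalized dataset, $\mathbb E\|\theta_0-\theta_0^\infty\|\le C/\sqrt n$. The width-$n$ network is regular with probability at least $1-C/\sqrt n$.

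*Proof.* If $Z$ has $n$ independent rows with law $\mathcal N(0,\Gamma/n)$, then
$$\mathbb E\|Z^\top Z-\Gamma\|_F^2=\frac{(\operatorname{Tr}\Gamma)^2+\operatorname{Tr}\Gamma^2}{n},\qquad\operatorname{Var}\|Z\|_F^2=\frac{2\operatorname{Tr}\Gamma^2}n .$$
Both quantities are at most $2(\operatorname{Tr}\Gamma)^2/n$. Apply this to $W_0X/\sqrt{nm}$, to $\sqrt n\,V$, to $b_0$, and, conditionally on $U$, to $A_0U$. This controls $S$, $\operatorname{Tr}S$, $\beta_0$ and $M_0$. In addition, $\mathbb E\|z_0\|^2=\mathbb E[\beta_0\operatorname{Tr}S]/n\le2/n$.

Regularity follows from Markov's inequality and the bound $\mathbb P(\|A_0\|>3)\le e^{-n/2}$, which holds for an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries [3, Theorem II.13]. ∎

**Lemma 9 (Initial overlaps).** For the dataset (5) and $n\ge H^4$, with probability $1-o(1)$ the network is regular and satisfies (7) and (20). Regularity and (7) hold with the same probability for the dataset of Theorem 3.

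*Proof.* We have $\xi_i=\sqrt3\,\|V\|W_0e_i$, so the Gram matrix of the $\xi_i$ is $I+o(1)$ with probability $1-o(1)$. Given $V$ and $W_0$, the vectors $a_0$ and $b_0$ are independent with law $\mathcal N(0,I/n)$. Their norms concentrate at $1$, and $\mathbb E\langle a_0,b_0\rangle^2=1/n=o(Y^2)$. This gives (7), and regularity follows from Lemma 8. The one-point case is identical.

Under the same conditioning, $B_0=A_0\Pi$ is independent of $(a_0,b_0)$. Given these two vectors as well, $\sqrt n\langle q_i,\nu\rangle$ is a centered Gaussian with variance $\|\Pi\xi_i\|^2\|\nu\|^2=1+o(1)$. Its absolute value lies in $[H^{-0.01},H^{0.01}]$ with probability $1-o(1)$. A union bound over the four choices of $(i,\nu)$ gives (20). ∎
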